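# Variable Importance Through Lazy Training at Arbitrary Width: A Sharp Dimension Threshold for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy training estimates the importance of a group of features from one fitted neural network. For binary classification with norm-constrained deep ReLU networks, Singh, Pennella, Kabir and Shen (2026) state an expansion of the resulting statistic with remainder $o_p(n^{-1/2})$. They assume the null hypothesis, eigenvalue decay of the neural tangent kernel, and a network with $o(\sqrt n/\log n)$ weights, and they leave the overparameterized case open. For the same network class, we remove both the restriction on the number of weights and the eigenvalue condition. With $p$ features, the remainder is $\mathcal O_p(p^{1/3}n^{-2/3})$ at every width. This rate is attained up to a constant when $p$ grows polynomially and $p\le\sqrt n$. The $o_p(n^{-1/2})$ expansion holds uniformly if and only if $p=o(\sqrt n)$. We also show that the original statement fails without a condition on the features, so our bounds concern two repairs of the procedure. One assumes overlap. The other checks the training loss and retrains if the check fails. It needs no condition on the dependence between features and also covers alternatives.

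**Keywords**: Lazy Training, Local Rademacher Complexity, Metric Entropy, Overparameterization, Variable Importance

## 1 Introduction

The importance of a group of features can be measured by the increase in prediction risk when the group is withheld. Inference on this quantity usually requires the full and the reduced predictor to have excess risk $o_p(n^{-1/2})$. Counting parameters gives this rate only for networks much smaller than the sample, and the familiar norm-based bounds stop at $n^{-1/2}$. This paper determines when the rate holds for norm-constrained deep ReLU classifiers of unrestricted width.

### 1.1 Related Literature

Williamson et al. (2023) give general conditions under which plug-in estimators of variable importance (VI) are asymptotically linear. Paillard et al. (2026) show that the excess risk dominates the error when the learner converges slowly. Gao et al. (2022) introduced lazy VI, and Sun and Raskutti (2024) developed an early-stopping counterpart. Both treat regression with wide networks and bound the squared error of the reduced fit by $\mathcal O_p(n^{-1/2})$.

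The closest work is Singh et al. (2026), whose setting we adopt. Their main theorem gives the remainder $o_p(n^{-1/2})$ under the null hypothesis when the number of weights is $W=o(\sqrt n/\log n)$. They name the obstacle to larger networks: volumetric entropy bounds grow with $W$, while the bound of Bartlett et al. (2017) has order $\varepsilon^{-2}$. The recent width-free bound of Shamir (2026) covers a larger class with mild dependence on depth, but has order $\varepsilon^{-4}$ up to logarithms.

Our entropy bound draws on two lines of work. Neyshabur et al. (2015) and Nakhleh and Nowak (2026) describe deep networks by iterated convex hulls. Ball and Pajor (1990) and Carl et al. (1999) study the entropy of convex hulls, and Wang et al. (2011) and Cockreham et al. (2017) that of $q$-hulls. We connect these by showing that the $(2,1)$-norm constraint produces a $2/3$-hull in every layer.

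### 1.2 Our Contributions

Throughout, let
$$r_n=(p\wedge\sqrt n)^{1/3}\,n^{-2/3}.$$

- **Theoretically**, we prove the VI expansion with remainder of order $r_n$, at every width and without an eigenvalue assumption (Theorem 10). A lower bound for the statistic itself (Theorem 11) shows that $p=o(\sqrt n)$ is the exact replacement for $W=o(\sqrt n/\log n)$. The upper bound rests on the entropy estimate $C\sqrt p/\varepsilon$, which involves no widths and no logarithms.
- **Methodologically**, we show that the original statistic can be inconsistent under the null hypothesis (Proposition 4), and we give two repairs. The second needs no assumption beyond those of Singh et al., allows any ridge penalty, and extends to alternatives.
- **Computationally**, we prove that under overlap and with a suitable tolerance, the second repair retrains for an unimportant group only with exponentially small probability.

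### 1.3 Notations

For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, it is the $L_2(P_X)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the training sample. For a matrix $A$, $\|A^T\|_{2,1}$ is the sum of the Euclidean norms of its rows. We write $N(\varepsilon,A,\|\cdot\|)$ for the least number of closed $\varepsilon$-balls, with arbitrary centers, that cover $A$. The sigmoid is $\sigma$ and the ReLU is $\varphi$.

Positive constants $c,C$ may change between lines. They depend only on the depth $L$ and the bounds $\kappa,\kappa_l,b_l$ of Section 3.1, which are fixed. The dimension, the widths, the tested group and the distribution may vary with $n$.

### 1.4 Organization of the Paper

Section 2 collects the tools. Section 3 describes the procedures and states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 Preliminaries

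### 2.1 Entropy of $2/3$-Hulls

**Definition 1.** For a subset $A$ of a real vector space, let
$$\operatorname{hull}(A)=\Big\{\sum_{j=1}^k a_jg_j:\ k\ge1,\ g_j\in A,\ \sum_j|a_j|^{2/3}\le1\Big\}.$$
A subset $A$ of a Hilbert space is *$D$-small* if $\sup_{g\in A}\|g\|\le D$ and $\log N(\varepsilon,A,\|\cdot\|)\le D/\varepsilon$ for all $\varepsilon>0$.

**Lemma 2.** *If $A$ is $D$-small, then $\operatorname{hull}(A)$ is $C_0D$-small, with $C_0=6121$.*

Estimates of this kind belong to the theory of $q$-hulls (Cockreham et al., 2017), and we claim no novelty for the lemma. We include a proof because we need the linear dependence on $D$ at all scales.

### 2.2 Local Rademacher Complexity

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. A function $\Psi$ is *sub-root* if it is nonnegative and nondecreasing and $\Psi(r)/\sqrt r$ is nonincreasing.

**Theorem 3** (Bartlett et al., 2005, Theorem 3.3). *Let $\mathcal H$ be a class of functions with values in $[a,b]$, and suppose that $\operatorname{Var}h\le T(h)\le D\,Ph$ on $\mathcal H$. Let $\Psi$ be sub-root with positive fixed point $r^*$, and suppose that $\Psi(r)\ge D\,\mathbb E\sup_{T(h)\le r}\langle\xi,h\rangle_n$ for $r\ge r^*$. Then with probability at least $1-2e^{-t}$, every $h\in\mathcal H$ satisfies*
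$$Ph\le2\mathbb P_nh+s,\qquad \mathbb P_nh\le\tfrac32Ph+s,\qquad s=\frac{1408\,r^*}{D}+\frac{(11(b-a)+52D)\,t}{n}.$$

We also use three standard facts, in which the sample is held fixed and $\delta\ge\sup_{g\in\mathcal A}\|g\|_n$.

- **Contraction** (Ledoux and Talagrand, 1991). Applying to each value $g(X_i)$ a 1-Lipschitz map that fixes zero at most doubles $\mathbb E_\xi\sup_{\mathcal A}|\langle\xi,g\rangle_n|$.
- **Dudley's bound** (van der Vaart and Wellner, 1996).
$$\mathbb E_\xi\sup_{\mathcal A}|\langle\xi,g\rangle_n|\le \frac C{\sqrt n}\int_0^\delta\sqrt{1+\log N(\varepsilon,\mathcal A,\|\cdot\|_n)}\,d\varepsilon .$$
- **The Efron–Stein bound** (Boucheron et al., 2013, Chapter 3). $\operatorname{Var}_\xi\big(\sup_{\mathcal A}\langle\xi,g\rangle_n\big)\le4\delta^2/n$.

### 2.3 The Framework of Variable Importance

Let $(X,Y)\sim P_0$, with $X\in\mathbb R^p$ and $Y\in\{0,1\}$. The loss of $f$ is $\ell_f(x,y)=-yf(x)+\log(1+e^{f(x)})$. We observe a training sample and an independent test sample, each consisting of $n$ independent copies of $(X,Y)$. Their empirical measures are $\mathbb P_n$ and $\mathbb P_n'$. Write $R(f)=P_0\ell_f$, $R_n(f)=\mathbb P_n\ell_f$ and $R_n'(f)=\mathbb P_n'\ell_f$.

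For $S\subset[p]$, let $f_0$ and $f_{0,-S}$ be the logits of $\mathbb E[Y\mid X]$ and $\mathbb E[Y\mid X_{-S}]$. The importance of $S$ and its influence function are
$$\psi_{0,S}=R(f_{0,-S})-R(f_0),\qquad \phi_S=\ell_{f_{0,-S}}-\ell_{f_0}-\psi_{0,S}.$$
In the notation of Williamson et al. (2023), $\phi_S(z)=\dot V(f_0,P_0;\delta_z-P_0)-\dot V(f_{0,-S},P_0;\delta_z-P_0)$ with $V=-R$. For an estimator $\hat\psi_{n,S}$, define the remainder by
$$\hat\psi_{n,S}-\psi_{0,S}=\mathbb P_n'\phi_S+\mathrm{Rem}_n.\tag{1}$$
Under $H_0:\psi_{0,S}=0$, we have $f_0=f_{0,-S}$ almost surely, so $\phi_S=0$ and $\mathrm{Rem}_n=\hat\psi_{n,S}$.

## 3 Main Results

### 3.1 Problem Setup

Assume $\|X\|\le\kappa$ and $L\ge2$. The networks are
$$h_\theta(x)=W_L\varphi(W_{L-1}\cdots\varphi(W_1x)),\qquad W_l\in\mathbb R^{p_l\times p_{l-1}},\quad p_0=p,\quad p_L=1.$$
As in Singh et al. (2026), the class is $\mathcal F=\{h_\theta:\theta\in\Theta\}$, where
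$$\Theta=\{\theta=(W_1,\dots,W_L):\ \|W_l\|_{op}\le\kappa_l,\ \|W_l^T\|_{2,1}\le b_l\text{ for all }l\}.$$
The set $\Theta$ is compact and convex, and the hidden widths are arbitrary. Let $\mathcal F_{-S}$ consist of the members of $\mathcal F$ that ignore $x_S$. For $a\in\mathbb R^{|S|}$ with $\|a\|\le\kappa$, let $h_{\theta,a}(x)$ be the value of $h_\theta$ after $x_S$ is replaced by $a$. Minimizers below may be selected in any measurable way.

**Algorithm 1.** The inputs are a penalty $\lambda>0$, a tolerance $\tau\ge0$, an integer $J\ge0$, and a distribution $\nu$ on $\{a:\|a\|\le\kappa\}$.

1. Fit $\theta_f\in\arg\min_{\Theta}R_n(h_\theta)$.
2. Let $a_0$ be the training mean of $X_S$. Draw $a_1,\dots,a_J$ i.i.d. from $\nu$, independently of the data. Let $\hat a$ minimize $R_n(h_{\theta_f,a})$ over $\{a_0,\dots,a_J\}$.
3. With any fixed convention for $\varphi'(0)$, compute the lazy step
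$$\Delta\theta_S=\arg\min_w\Big\{R_n\big(h_{\theta_f,\hat a}+w^T\nabla_\theta h_{\theta_f,\hat a}\big)+\tfrac\lambda2\|w\|^2\Big\}.$$
4. Choose $\theta_S$ by one of two rules.
   - *Plain version.* Set $\theta_S=\theta_f+\Delta\theta_S$.
   - *Checked version.* Between $\theta_f$ and the projection of $\theta_f+\Delta\theta_S$ onto $\Theta$, let $\theta_S$ be the one with smaller $R_n(h_{\theta,\hat a})$. If $R_n(h_{\theta_S,\hat a})>R_n(h_{\theta_f})+\tau$, retrain: replace $\theta_S$ by a minimizer of $R_n(h_{\theta,\hat a})$ over $\Theta$.
5. Return $\hat\psi_{n,S}=R_n'(h_{\theta_S,\hat a})-R_n'(h_{\theta_f})$.

The plain version with $J=0$ is the algorithm of Singh et al., with the data split into equal halves. The draws in step 2 resemble permutation importance (Breiman, 2001). They guard against evaluating the network where it was not trained, a danger emphasized by Hooker et al. (2021).

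Let $\Phi$ be the matrix with rows $\nabla_\theta h_{\theta_f,\hat a}(X_i)^T$, and let $K_{-S}=\Phi\Phi^T$ be the neural tangent kernel matrix.

### 3.2 Assumptions

- **(B1) Specification.** Up to null sets, $f_0\in\mathcal F$ and $f_{0,-S}\in\mathcal F_{-S}$.
- **(B2) Overlap.** For some $\gamma\in(0,1]$, $P_X\ge\gamma\,\nu\otimes P_{X_{-S}}$ as measures.
- **(B3) Penalty.** $\lambda\ge(1\vee\|K_{-S}\|_{op}/4)\,\varsigma_n$ for a deterministic $\varsigma_n\ge2n^{-1/2}$.

We assume (B1) throughout, and (B2) and (B3) only where stated.

Singh et al. also use $f_0\in\mathcal F$. Their null hypothesis says that the minimal risks over $\mathcal F$ and $\mathcal F_{-S}$ agree, which then implies the second half of (B1). Their penalty condition (A2) requires $\varsigma_n n^{1/4}\to\infty$ and so implies (B3) for large $n$. We have no counterpart of their eigenvalue condition (A1).

Condition (B2) holds with $\nu=P_{X_S}$ if the joint density is at least $\gamma$ times the product of the marginal densities of $X_S$ and $X_{-S}$. The draws can then be $J$ spare unlabeled observations. The plain version needs some condition of this kind.

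**Proposition 4.** *There are a network with three weights and a distribution with $p=2$ such that (B1) and $H_0$ hold for both $S=\{1\}$ and $S=\{2\}$, and the following is true. For the plain version with $J=0$, under (B3) with $\varsigma_n\sqrt n\to\infty$, and for every choice of $\theta_f$,*
$$\mathbb P\big(\hat\psi_{n,\{1\}}\vee\hat\psi_{n,\{2\}}\ge c\big)\to1 .$$

Here $K_{-S}$ has rank at most three, so the decay bound in (A1) holds. (That condition also lists all $n$ eigenvalues as positive. This is impossible when $W<n$, so we read it as a decay bound only.) Thus the main theorem of Singh et al. needs an additional hypothesis. Its proof transfers the convergence rate of $h_{\theta_f}$ to the mean-imputed network, and this step fails in the example.

### 3.3 Convergence Rate of $h_{\theta_f}$

On the ball $\{\|x\|\le\kappa\}$, define
$$\mathcal G_1=\{x\mapsto u^T(x,\kappa):u\in\mathbb R^{p+1},\ \|u\|\le1\},\qquad \mathcal G_{l+1}=\operatorname{hull}(\varphi\circ\mathcal G_l).$$
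Put $B=b_1\cdots b_L$, $\mathcal G=B\,\mathcal G_L$ and $M=2\kappa B$.

**Lemma 5.** *Every function in $\mathcal G$ is bounded by $M$. For all widths, all $\theta\in\Theta$, all $S$ and all $\|a\|\le\kappa$, both $h_\theta$ and $h_{\theta,a}$ belong to $\mathcal G$.*

**Theorem 6 (Width-free entropy).** *For every probability measure $Q$ on $\{\|x\|\le\kappa\}$ and every $\varepsilon>0$,*
$$\log N(\varepsilon,\mathcal G,L_2(Q))\le 12\,C_0^{L-1}\kappa B\,\frac{\sqrt p}{\varepsilon}.$$

For $t\ge1$, write $\epsilon_t=r_n+t/n$.

**Theorem 7 (Rate of convergence).** *There is an event $\Omega_t$, determined by the training sample and of probability at least $1-4e^{-t}$, on which the following holds. If $(U,f^*)$ is either $(X,f_0)$ or $(X_{-S},f_{0,-S})$, and $g\in\mathcal G$ is a function of $U$, then*
$$c\|g-f^*\|^2-C\epsilon_t\ \le\ R_n(g)-R_n(f^*)\ \le\ \|g-f^*\|^2+C\epsilon_t.\tag{2}$$
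*In particular, $\|h_{\theta_f}-f_0\|^2\le C\epsilon_t$ on $\Omega_t$.*

### 3.4 Bounding the Lazy Step

The next bound is deterministic, which is why no eigenvalue condition is needed.

**Lemma 8.** *Under (B3), $\|\Delta\theta_S\|\le2/(\sqrt n\,\varsigma_n)\le1$ and*
$$\sup_{\|x\|\le\kappa}\big|h_{\theta_f+\Delta\theta_S,\hat a}(x)-h_{\theta_f,\hat a}(x)\big|\le\frac{C}{\sqrt n\,\varsigma_n}.$$

### 3.5 Estimation Error of the Reduced Fit

Let $e_n=\|h_{\theta_f,\hat a}-f_{0,-S}\|$ be the error of the imputed network before the lazy step.

**Lemma 9.**

*(a) For the checked version, $\|h_{\theta_S,\hat a}-f_{0,-S}\|^2\le C(\epsilon_t+\tau)$ on $\Omega_t$, outside an event of probability at most $e^{-t}$.*

*(b) Under (B2), $e_n^2\le C\gamma^{-1}(\epsilon_t+\psi_{0,S})$ on $\Omega_t$, outside an event of probability at most $2^{-J}$.*

### 3.6 Lazy VI for Binary Classification

**Theorem 10 (Expansion at arbitrary width).** *Assume (B1). The following statements hold for all $n$, $p$, hidden widths, $S\subset[p]$ and $t\ge1$.*

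*(a) For the checked version, with any $\lambda$ and $J$, under the null hypothesis or any alternative, with probability at least $1-9e^{-t}$,*
$$|\mathrm{Rem}_n|\le C\Big(r_n+\frac tn+\tau\Big).$$

*(b) For the plain version under (B3), with probability at least $1-8e^{-t}$,*
$$|\mathrm{Rem}_n|\le C\Big(r_n+\frac tn+e_n^2+\frac1{n\varsigma_n^2}\Big).\tag{3}$$
*If (B2) also holds, then with probability at least $1-8e^{-t}-2^{-J}$,*
$$|\mathrm{Rem}_n|\le\frac C\gamma\Big(r_n+\frac tn+\psi_{0,S}\Big)+\frac C{n\varsigma_n^2}.$$

*(c) Assume (B2) and $H_0$, and let $\tau\ge C\gamma^{-1}(r_n+t/n)$. With probability at least $1-4e^{-t}-2^{-J}$, the checked version does not retrain.*

To compare with Singh et al., take $\tau=r_n$ and $t=n^{1/(\alpha+1)}$ in (a), where $\alpha>1$ is their decay exponent. The remainder is then $o(n^{-1/2})$, with at least their stated probability, whenever $p=o(\sqrt n)$. Since $p\le W$, this includes their entire range.

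The constant in (c) need not be known. If $p=o(\sqrt n)$, the choice $\tau=r_n^{1/2}n^{-1/4}$ satisfies both $\tau/r_n\to\infty$ and $\tau=o(n^{-1/2})$. In (b), the last term is $o(n^{-1/2})$ under (A2), and it is $\mathcal O(r_n)$ when $\varsigma_n\ge n^{-1/6}$.

Bound (3) applies to the original algorithm as well. It shows that, for $p=o(\sqrt n)$ and under (A2), the single hypothesis $e_n=o_p(n^{-1/4})$ gives the expansion at every width.

The rate $r_n$ cannot be improved for these statistics.

**Theorem 11 (Sharpness).** *Let $p\ge\log^2n$ and $d=\lceil\log n/\log(p\wedge\sqrt n)\rceil$. Suppose that $p_1\ge\sqrt n$ and that any other hidden layers have width at least two. For large $n$ there are $P_0$ and $S$ satisfying $H_0$, (B1) and (B2), with $\gamma=1/2$ and $\nu$ the point mass at $\mathbb EX_S$, such that*
$$\mathbb P\big(\mathrm{Rem}_n\le-c\,d^{-14}r_n\big)\to1.$$
*This holds for every $J\ge0$ and every choice of minimizers, both for the checked version and for the plain version under (B3).*

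If $p\ge n^\beta$ for a fixed $\beta>0$, then $d$ is bounded and the two theorems match up to a constant. For $p\ge\log^2n$ they match up to a power of $\log n$.

**Corollary 12 (Dimension threshold).** *Consider either of the following.*

- *The checked version, with $\tau=o(n^{-1/2})$.*
- *The plain version under $H_0$, (B2) and (B3), with fixed $\gamma\le1/2$, $J\to\infty$ and $\varsigma_nn^{1/4}\to\infty$.*

*Then $\mathrm{Rem}_n=o_p(n^{-1/2})$ along every admissible sequence of widths, groups $S$ and distributions $(P_0,\nu)$ if and only if $p=o(\sqrt n)$.*

**Corollary 13 (Inference).** *Use the checked version with $\tau=\mathcal O(r_n)$.*

*(a) If $p=o(\sqrt n)$ and $\operatorname{Var}\phi_S$ is bounded away from zero, then $\sqrt n(\hat\psi_{n,S}-\psi_{0,S})/\sqrt{\operatorname{Var}\phi_S}$ converges in law to $N(0,1)$.*

*(b) Let $s_n/r_n\to\infty$. The test that rejects when $\hat\psi_{n,S}>s_n$ has Type I error tending to zero, and power tending to one whenever $\psi_{0,S}\ge2s_n$.*

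For fixed $p$, the test in (b) can thus detect importance just above $n^{-2/3}$. The sample-splitting test of Williamson et al. (2023) and the enlarged intervals of Verdinelli and Wasserman (2021) work at the scale $n^{-1/2}$.

## 4 Discussions and Conclusions

For the network class of Singh et al. (2026), the worst-case VI remainder is governed by the number of features. The number of weights can be arbitrarily large. The reason is that the $(2,1)$ constraint makes each layer a $2/3$-hull, and this operation preserves entropy of order $1/\varepsilon$.

The results have the following limits.

1. The depth and norm bounds are fixed, and we have not optimized the dependence on them. As in the earlier work, $\theta_f$ is a global empirical risk minimizer.
2. Under fixed alternatives, the guarantee for the checked version relies on its option to retrain and on correct specification of the reduced model. We do not claim that one lazy step suffices there.
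3. Since $\phi_S=0$ under $H_0$, no expansion of the form (1) justifies a normal null law for the studentized statistic. Corollary 13(b) therefore uses a threshold.
4. Theorem 11 concerns the statistics of Algorithm 1, not all estimators, and it uses a large group $S$. Faster rates may hold for fixed $p$ or for single features.

## Appendix

Appendix A records two properties of the loss. Appendix B treats the network class, Appendix C the reduced fit, and Appendix D the main results.

## A Properties of the Logistic Loss

The loss is 1-Lipschitz in the prediction, and its second derivative is $\sigma'\le1/4$. Let $(U,f^*)$ be either pair in Theorem 7, and let $g$ be a bounded function of $U$. Since $\mathbb E[Y-\sigma(f^*)\mid U]=0$, the linear term in the Taylor expansion of $\ell_g-\ell_{f^*}$ has mean zero. Hence
$$\tfrac12\sigma'(M)\|g-f^*\|^2\le R(g)-R(f^*)\le\tfrac18\|g-f^*\|^2,\tag{4}$$
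where the left inequality requires $|g|,|f^*|\le M$. Applied to $g=f_{0,-S}$ and $f^*=f_0$, this gives
$$\operatorname{Var}\phi_S\le\|f_{0,-S}-f_0\|^2\le C\psi_{0,S}.\tag{5}$$

Suppose next that $|g|\le C$ and that $g$ is independent of the test sample. The conditional variance of $\ell_g-\ell_{f^*}$ is at most $\|g-f^*\|^2$. By Bernstein's inequality and (4), with probability at least $1-2e^{-t}$,
$$|R_n'(g)-R_n'(f^*)|\le\tfrac18\|g-f^*\|^2+\|g-f^*\|\sqrt{\frac{2t}n}+\frac{Ct}n\le C\Big(\|g-f^*\|^2+\frac tn\Big).\tag{6}$$

## B Technical Results for Deep ReLU Neural Networks

### B.1 Proof of Lemma 2

The proof combines chaining with Maurey's randomization (Pisier, 1981). By scaling, let $D=1$. If $\sum|a_j|^{2/3}\le1$ then $\sum|a_j|\le1$. So $\operatorname{hull}(A)$ lies in the unit ball, and we may assume $\varepsilon<1$.

*Chaining.* Let $A_0=\{0\}$. For $r\ge1$, let $A_r$ be a $2^{-r}$-cover of $A$ with $\log|A_r|\le2^r$. The difference set $V_r=A_r-A_{r-1}$ has $\log|V_r|\le2^{r+1}$.

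Fix $f=\sum_ja_jg_j\in\operatorname{hull}(A)$. Let $g_{jr}$ be a point of $A_r$ nearest to $g_j$. Put $v_{jr}=g_{jr}-g_{j,r-1}\in V_r$, so that $\|v_{jr}\|\le3\cdot2^{-r}$. Choose $\bar r$ with $2^{-\bar r}\le\varepsilon/2$. Then $\bar f=\sum_j\sum_{r=1}^{\bar r}a_jv_{jr}$ satisfies $\|f-\bar f\|\le\varepsilon/2$.

*Rounding.* Define $\zeta$ by $\zeta^{2/3}=\varepsilon/34$, and put $\eta_r=\zeta2^{3r/2}$ and $x_{jr}=|a_j|/\eta_r$. Round each $a_j/\eta_r$ to one of its two neighboring integers, independently and without bias, and call the result $k_{jr}$.

We have $\mathbb E|k_{jr}|=x_{jr}$. The variance of $k_{jr}$ equals $x_{jr}(1-x_{jr})$ if $x_{jr}\le1$, and it is always at most $1/4$. In either case it is at most $\log(1+x_{jr})$.

For $y\ge0$, monotonicity of the integrand gives
$$\sum_{r\ge1}2^r\log(1+y2^{-3r/2})\le2\int_0^\infty\log(1+yu^{-3/2})\,du\le10\,y^{2/3}.$$
The last step uses $\int_0^\infty\log(1+u^{-3/2})\,du\le\log2+\frac32+2<5$. Therefore
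$$\Lambda:=\sum_{j,r}2^r\log(1+x_{jr})\le10\,\zeta^{-2/3}.$$

Let $\hat f=\sum_{j,r}\eta_rk_{jr}v_{jr}$ and $T=\sum_{j,r}2^r\log(1+|k_{jr}|)$. Independence gives $\mathbb E\|\hat f-\bar f\|^2\le9\zeta^2\Lambda$, and Jensen's inequality gives $\mathbb ET\le\Lambda$. By Markov's inequality, some outcome satisfies both
$$\|\hat f-\bar f\|^2\le270\,\zeta^{4/3}<\varepsilon^2/4\qquad\text{and}\qquad T\le30\,\zeta^{-2/3}=1020/\varepsilon.$$

*Counting.* Call $(r,v,k)$ a letter if $r\ge1$, $v\in V_r$ and $k\in\mathbb Z\setminus\{0\}$. Give it the cost $2^r\log(1+|k|)$. The vector $\hat f$ is determined by a finite word of total cost $T$. Since $\sum_{k\ge2}k^{-s}\le2^{1-s}$ for $s\ge3$,
$$\sum_{\text{letters}}e^{-6\,\mathrm{cost}}\le4\sum_{r\ge1}(e^2/64)^{2^r}<\tfrac12 .$$
The corresponding sum over all finite words is therefore at most 2. So at most $2e^{6120/\varepsilon}$ words have cost at most $1020/\varepsilon$. Their vectors form an $\varepsilon$-cover of $\operatorname{hull}(A)$. ∎

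### B.2 Proof of Lemma 5

Functions in $\mathcal G_1$ are bounded by $\sqrt2\kappa$. Neither $\varphi$ nor the hull operation increases a uniform bound, which proves the first claim.

Let $s_{l,i}$ be the norm of row $i$ of $W_l$. We show by induction that the $i$th pre-activation in layer $l$ belongs to $b_1\cdots b_{l-1}s_{l,i}\,\mathcal G_l$.

A first-layer row $w$ gives either $w^Tx$ or, after imputation, $w_{-S}^Tx_{-S}+(w_S^Ta/\kappa)\kappa$. Both belong to $\|w\|\mathcal G_1$, because $|w_S^Ta|/\kappa\le\|w_S\|$.

Assume the claim for layer $l$. By positive homogeneity, the $i$th pre-activation in layer $l+1$ equals
$$b_1\cdots b_{l-1}\sum_j[W_{l+1}]_{ij}\,s_{l,j}\,\varphi(g_j),\qquad g_j\in\mathcal G_l.$$
Hölder's inequality with exponents $3$ and $3/2$ gives
$$\sum_j\big|[W_{l+1}]_{ij}s_{l,j}\big|^{2/3}\le\Big(\sum_j[W_{l+1}]_{ij}^2\Big)^{1/3}\Big(\sum_js_{l,j}\Big)^{2/3}\le(s_{l+1,i}\,b_l)^{2/3}.$$
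This completes the induction. Finally, $s_{L,1}\le b_L$, and $\mathcal G_L$ is closed under multiplication by numbers in $[0,1]$. ∎

### B.3 Proof of Theorem 6

In $L_2(Q)$, the set $\mathcal G_1$ is an ellipsoid with at most $p+1$ semi-axes $s_i$. They satisfy $\sum s_i^2=\int(\|x\|^2+\kappa^2)\,dQ\le2\kappa^2$, so $\sum s_i\le2\kappa\sqrt p$.

Discarding the axes with $s_i\le\varepsilon/2$ moves each point by at most $\varepsilon/2$. Take a maximal $\varepsilon/2$-separated subset of the remaining ellipsoid $E$. The open balls of radius $\varepsilon/4$ around its points are disjoint and lie in $\frac32E$. Comparing volumes,
$$\log N(\varepsilon,\mathcal G_1,L_2(Q))\le\sum_{s_i>\varepsilon/2}\log\frac{6s_i}\varepsilon\le\frac{12\kappa\sqrt p}\varepsilon.$$
Thus $\mathcal G_1$ is $12\kappa\sqrt p$-small. The map $g\mapsto\varphi\circ g$ is 1-Lipschitz on $L_2(Q)$ and fixes zero, so it preserves $D$-smallness. Apply Lemma 2 a total of $L-1$ times. ∎

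### B.4 Proof of Theorem 7

Fix one of the two pairs $(U,f^*)$. Let $\mathcal A$ be the class of differences $g-f^*$, where $g\in\mathcal G$ is a function of $U$. Its members are bounded by $2M$. Theorem 6 and Dudley's bound give, for every $\delta>0$,
$$\mathbb E_\xi\sup_{v\in\mathcal A,\ \|v\|_n\le\delta}|\langle\xi,v\rangle_n|\le Cp^{1/4}n^{-1/2}\delta^{1/2}.\tag{7}$$
Put $Z(r)=\mathbb E\sup\{|\langle\xi,v\rangle_n|:v\in\mathcal A,\ \|v\|^2\le r\}$. We claim that
$$Z(r)\le Cr_n^{3/4}r^{1/4}\qquad\text{for }r\ge r_n.\tag{8}$$

Suppose first that $p\le\sqrt n$, so that $p^{1/4}n^{-1/2}=r_n^{3/4}$. Let $\hat\delta=\sup\{\|v\|_n:v\in\mathcal A,\ \|v\|^2\le r\}$. Symmetrization and contraction give $\mathbb E\hat\delta^2\le r+16MZ(r)$. By (7) and Jensen's inequality,
$$Z(r)\le Cr_n^{3/4}\big(r+Z(r)\big)^{1/4}.$$
If $Z(r)\le r$, this gives (8). Otherwise it gives $Z(r)\le Cr_n$, which also implies (8).

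Suppose next that $p>\sqrt n$, so that $r_n=n^{-1/2}$. By Cauchy–Schwarz, $\mathbb E\sup_{\mathcal G_1}|\langle\xi,g\rangle_n|\le\sqrt2\kappa/\sqrt n$. Applying $\varphi$ at most doubles this quantity. Taking the hull does not increase it, since $\sum|a_j|\le1$. Hence $Z(r)\le Cn^{-1/2}$, and (8) follows.

Now apply Theorem 3 to the functions $\ell_g-\ell_{f^*}$, with $T=\|g-f^*\|^2$ and $D=2/\sigma'(M)$. The variance condition follows from (4). By contraction and (8), we may take $\Psi(r)=C_1r_n^{3/4}r^{1/4}$ with a constant $C_1\ge1$. Its fixed point is $C_1^{4/3}r_n\ge r_n$.

Theorem 3 and (4) then give (2), with probability at least $1-2e^{-t}$ for each pair. The last assertion follows from $R_n(h_{\theta_f})\le R_n(f_0)$. ∎

## C Technical Details on the Reduced Fit

### C.1 Proof of Lemma 8

The first-order condition in step 3 reads $n\lambda\Delta\theta_S=\Phi^T\rho$, where the residual vector $\rho$ lies in $[-1,1]^n$. Since $1\vee(x/4)\ge\sqrt x/2$,
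$$\|\Delta\theta_S\|\le\frac{\|K_{-S}\|_{op}^{1/2}}{\sqrt n\,\lambda}\le\frac2{\sqrt n\,\varsigma_n}\le1.$$
The perturbed matrices therefore have operator norms at most $\kappa_l+1$, and imputed inputs have norm at most $\sqrt2\kappa$. Replacing the matrices one at a time changes the output by at most $\sqrt2\kappa L\prod_l(\kappa_l+1)\,\|\Delta\theta_S\|$. ∎

### C.2 Proof of Lemma 9

(a) Given the training features, $\exp\{n[R_n(f_0)-R_n(f_{0,-S})]\}$ is a likelihood ratio with mean one. By Markov's inequality, $R_n(f_0)\le R_n(f_{0,-S})+t/n$ outside an event of probability at most $e^{-t}$. If the algorithm does not retrain, then
$$R_n(h_{\theta_S,\hat a})\le R_n(h_{\theta_f})+\tau\le R_n(f_0)+\tau\le R_n(f_{0,-S})+\tau+t/n.$$
If it retrains, then $R_n(h_{\theta_S,\hat a})\le R_n(f_{0,-S})$, because imputation leaves $f_{0,-S}\in\mathcal F_{-S}$ unchanged. In both cases $\theta_S\in\Theta$. Lemma 5 and the left side of (2) give the claim.

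(b) On $\Omega_t$, condition (B2), Theorem 7 and (5) give
$$\int\|h_{\theta_f,a}-f_{0,-S}\|^2\,\nu(da)\le\gamma^{-1}\|h_{\theta_f}-f_{0,-S}\|^2\le C\gamma^{-1}(\epsilon_t+\psi_{0,S})=:A.$$
Condition on the training sample. Each draw satisfies $\|h_{\theta_f,a_j}-f_{0,-S}\|^2\le2A$ with probability at least $1/2$. So with probability at least $1-2^{-J}$, some draw $a_j$ does. By the choice of $\hat a$ and both sides of (2),
$$ce_n^2-C\epsilon_t\le R_n(h_{\theta_f,\hat a})-R_n(f_{0,-S})\le R_n(h_{\theta_f,a_j})-R_n(f_{0,-S})\le2A+C\epsilon_t.\qquad∎$$

### C.3 Proof of Proposition 4

Let $L=2$, $p_1=1$, $\kappa=\sqrt2$ and $\kappa_l=b_l=2$. Let $X=(V,V)$ for a uniform sign $V$, and let the logit be $\varphi(V)$. Both $\varphi(x_1)$ and $\varphi(x_2)$ represent this logit, so (B1) and $H_0$ hold for both singletons.

Write $h_{\theta_f}(x)=v\varphi(w_1x_1+w_2x_2)$. By Theorem 7, $h_{\theta_f}(1,1)\to1$ in probability. If $h_{\theta_f}(1,0)$ and $h_{\theta_f}(0,1)$ both exceed $2/3$, then $v,w_1,w_2>0$, and hence $h_{\theta_f}(1,1)>4/3$. So with probability tending to one, at least one of these two values is at most $2/3$.

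The imputed mean tends to zero in probability, and the lazy step tends to zero by Lemma 8. With probability tending to one, at least one reduced fit is therefore at most $3/4$ when $V=1$, where the true logit is 1. Its excess risk is then bounded below by a positive constant. The excess risk of $h_{\theta_f}$ tends to zero. Since all the fits are bounded, their test risks differ from their population risks by $\mathcal O_p(n^{-1/2})$. ∎

## D Proof of the Main Results

### D.1 Proof of Theorem 10

By (1),
$$\mathrm{Rem}_n=\big[R_n'(h_{\theta_S,\hat a})-R_n'(f_{0,-S})\big]-\big[R_n'(h_{\theta_f})-R_n'(f_0)\big].$$
Both fits are independent of the test sample, and they are bounded by Lemmas 5 and 8. Apply (6) to each bracket and use Theorem 7. With probability at least $1-8e^{-t}$, the event $\Omega_t$ holds and
$$|\mathrm{Rem}_n|\le C\big(\epsilon_t+\|h_{\theta_S,\hat a}-f_{0,-S}\|^2\big).$$

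Part (a) now follows from Lemma 9(a).

For the plain version, Lemma 8 bounds the squared norm by $2e_n^2+C/(n\varsigma_n^2)$. This proves (3), and Lemma 9(b) gives the rest of (b).

For (c), we have $R_n(f_0)=R_n(f_{0,-S})$ under $H_0$. By (2) and Lemma 9(b), with probability at least $1-4e^{-t}-2^{-J}$,
$$R_n(h_{\theta_f,\hat a})-R_n(h_{\theta_f})\le e_n^2+C\epsilon_t\le C\gamma^{-1}\epsilon_t.$$
The candidate in step 4 has training loss at most $R_n(h_{\theta_f,\hat a})$, so it passes the check. ∎

### D.2 Proof of Theorem 11

We place a large cube inside $\mathcal F$, which forces the full fit to follow pure noise. The use of a difference of two ReLUs as a gate appears in Bubeck et al. (2020). Bounding the error of an empirical risk minimizer from below through localized suprema is in the spirit of Chatterjee (2014). Throughout, $n$ is large.

**Step 1: the distribution.** Let $q=p\wedge\sqrt n$ and $m=\lfloor q/(d+2)\rfloor$. Since $q\ge\log^2n$, we have $d+2\le\sqrt q/4$. Hence $m\ge2\sqrt q$ and $m\ge q/(4d)$.

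Let $k=2^s$ be the largest power of two with $k^{3/2}m\le\sqrt n$, and put $N=mk$. Then $\frac12(mn)^{1/3}\le N\le(mn)^{1/3}$, so
$$N\to\infty,\qquad N\le\sqrt n,\qquad c\,d^{-1/3}r_n\le N/n\le r_n.\tag{9}$$

We have $2^{d\lfloor\log_2m\rfloor}\ge q^{d/2}\ge\sqrt n\ge k$. So the strings $z\in\{0,1\}^s$ can be cut into $d$ possibly empty blocks $z^{(1)},\dots,z^{(d)}$, each taking at most $m$ values. Encode each block injectively by a standard basis vector $e(z^{(b)})\in\mathbb R^m$. For $i\in[m]$, set
$$x(i,z)=\frac\kappa{\sqrt{d+1}}\big(e_i,\,e(z^{(1)}),\dots,e(z^{(d)}),\,0,\dots,0\big)\in\mathbb R^p.$$

Let $X$ equal $0$ with probability $1/2$ and each of the points $\pm x(i,z)$ with probability $1/(4N)$. Let $Y$ be an independent fair coin, and let $S$ be the first $(d+1)m$ coordinates. Then $f_0=f_{0,-S}=0$, $X_{-S}=0$ and $\mathbb EX_S=0$. Thus $H_0$, (B1) and (B2) hold as stated.

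For $v\in\{0,1\}^s$, define $\omega_{i,v}(\pm x(i,z))=\sqrt{2m}\,(-1)^{v\cdot z}$, and let $\omega_{i,v}$ vanish at the other support points. These $N$ functions are orthonormal in $L_2(P_X)$.

**Step 2: a cube in $\mathcal F$.** We show that there is $\eta=c\,d^{-3}\le1/4$ such that
$$\textstyle\sum_{i,v}\alpha_{i,v}\omega_{i,v}\ \text{ agrees on the support with a member of }\mathcal F\ \text{ whenever }\max|\alpha_{i,v}|\le\eta/\sqrt n.\tag{10}$$

Let $t_v(z)=\sum_{b=1}^d(v^{(b)}\cdot z^{(b)}\bmod2)\in\{0,\dots,d\}$, so that $(-1)^{t_v(z)}=(-1)^{v\cdot z}$. Put $c_0=1$, $c_j=2(-1)^j$ for $1\le j\le d$, and $c_{d+1}=(-1)^{d+1}$. Then $\sum_jc_j=0$, and $\sum_{j\le t}c_j=(-1)^t$ for $0\le t\le d$.

Fix numbers $|\beta_{i,v}|\le1/2$. The block encoding gives linear forms $A_{v,j}$ and $B_v$, with coefficient vectors of norm at most $Cd^{3/2}\sqrt m$, such that
$$A_{v,j}(x(i,z))=t_v(z)-j+\tfrac12,\qquad B_v(x(i,z))=\beta_{i,v}.$$
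The constant $\frac12-j$ is produced by the first block. Define
$$f_\beta=\sum_v\sum_{j=0}^{d+1}c_j\big[\varphi(A_{v,j}+B_v)-\varphi(A_{v,j})\big].$$
At $x(i,z)$ the bracket equals $\beta_{i,v}\mathbf 1\{t_v(z)\ge j\}$, so $f_\beta(x(i,z))=\sum_v\beta_{i,v}(-1)^{v\cdot z}$. Also $f_\beta(0)=0$. The function $f_\beta$ is even, because $\varphi(u)-\varphi(-u)=u$ and $\sum_jc_j=0$. Hence $f_\beta=(2m)^{-1/2}\sum\beta_{i,v}\omega_{i,v}$ on the support.

This network has $2(d+2)k\le\sqrt n$ hidden units. Its first-layer row norms sum to at most $Cd^{5/2}k\sqrt m$, and its output vector has norm at most $C\sqrt{dk}$. If $L>2$, carry $\varphi(f_\beta)$ and $\varphi(-f_\beta)$ through the remaining layers and subtract them at the output. Unused units get zero weights.

The operator norm of a matrix is at most the sum of its row norms. Rescaling the layers therefore shows that $c\,d^{-3}k^{-3/2}m^{-1/2}f_\beta\in\mathcal F$. Since $k^{3/2}m\le\sqrt n$, this proves (10).

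**Step 3: the full fit correlates with the noise.** Each support point has expected count at least $\sqrt n/4$. By Chernoff's bound and a union bound, with probability tending to one,
$$\tfrac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2\qquad\text{for all functions }g.\tag{11}$$
Condition on training features that satisfy (11). The variables $\xi_i=2Y_i-1$ are independent uniform signs. We have $\ell_g-\ell_0=-\xi g/2+\log\cosh(g/2)$ and $0\le\log\cosh(g/2)\le g^2/8$. Therefore
$$\tfrac12\langle\xi,g\rangle_n-\tfrac18\|g\|_n^2\le R_n(0)-R_n(g)\le\tfrac12\langle\xi,g\rangle_n.\tag{12}$$

Let $G=\sum_{i,v}|\langle\xi,\omega_{i,v}\rangle_n|$. This is the maximum of $\langle\xi,\sum\pm\omega_{i,v}\rangle_n$ over all choices of signs. Every Rademacher sum $Z$ satisfies $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$, so (11) gives $\mathbb E_\xi G\ge N/\sqrt{6n}$. The Efron–Stein bound and (11) give $\operatorname{Var}_\xi G\le8N/n$. Hence $G\ge N/(4\sqrt n)$ with probability at least $1-C/N$.

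On this event, take $g=\eta n^{-1/2}\sum\pm\omega_{i,v}$ with the maximizing signs. By (10), $R_n(h_{\theta_f})\le R_n(g)$. By (11) and (12),
$$\tfrac12\langle\xi,h_{\theta_f}\rangle_n\ge\frac{\eta N}{8n}-\frac{\eta^2N}{4n}\ge\frac{\eta N}{16n}.$$
Thus $\langle\xi,h_{\theta_f}\rangle_n\ge u:=\eta N/(8n)$. By (9), $c\,d^{-10/3}r_n\le u\le r_n$.

**Step 4: the full fit is far from zero.** At most $q$ coordinates of $X$ are not identically zero, so (7) applies to $\mathcal F$ with $q$ in place of $p$. For some constant $C_2\ge1$, the variable $G_\delta=\sup\{\langle\xi,g\rangle_n:g\in\mathcal F,\ \|g\|_n\le\delta\}$ therefore satisfies
$$\mathbb E_\xi G_\delta\le C_2r_n^{3/4}\delta^{1/2}.$$
Choose $\delta=u^2/(4C_2^2r_n^{3/2})$, which makes the right side $u/2$. By Chebyshev's inequality and the Efron–Stein bound,
$$\mathbb P_\xi(G_\delta\ge u)\le\frac{16\delta^2}{nu^2}\le\frac{u^2}{nr_n^3}\le\frac1{nr_n}\to0.$$
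Together with Step 3, this shows that $\|h_{\theta_f}\|_n>\delta$ with probability tending to one. By (11),
$$\|h_{\theta_f}\|^2\ge\delta^2/2\ge c\,u^4r_n^{-3}\ge c\,d^{-14}r_n.\tag{13}$$

**Step 5: the statistic.** Note that $nd^{-14}r_n\to\infty$. Given the training sample, $R_n'(h_{\theta_f})-R_n'(0)$ has mean at least $c\|h_{\theta_f}\|^2$, by (4), and variance at most $\|h_{\theta_f}\|^2/n$. By (13) and Chebyshev's inequality, it is at least $c\,d^{-14}r_n$ with probability tending to one.

Since $X_{-S}=0$, the reduced fit equals a constant $\hat c$ on the support. In both versions the matrices of $\theta_S$ have operator norms at most $\kappa_l+1$, and $\hat a\in\{0,a_0\}$. Since $\mathbb E\|a_0\|^2\le\kappa^2/n$, we get $|\hat c|\le C\|a_0\|=\mathcal O_p(n^{-1/2})$. The test-sample form of (12) then gives $R_n'(\hat c)-R_n'(0)=\mathcal O_p(1/n)$.

Subtracting, $\mathrm{Rem}_n=\hat\psi_{n,S}\le-c\,d^{-14}r_n$ with probability tending to one. ∎

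### D.3 Proof of Corollary 12

If $p=o(\sqrt n)$, then $r_n=o(n^{-1/2})$. Apply Theorem 10 with $t=nr_n\to\infty$.

Otherwise there is $\beta>0$ such that $p\ge\beta\sqrt n$ along a subsequence. Along it, $d\le3$ for large $n$, and $\sqrt n\,r_n\ge(\beta\wedge1)^{1/3}$. By Theorem 11, $\sqrt n\,\mathrm{Rem}_n$ does not tend to zero in probability for some admissible sequence. ∎

### D.4 Proof of Corollary 13

Theorem 10(a) gives $\mathrm{Rem}_n=\mathcal O_p(r_n)$. The functions $\phi_S$ are uniformly bounded, so (a) follows from (1) and the Lindeberg central limit theorem.

For (b), under $H_0$ we have $\hat\psi_{n,S}=\mathrm{Rem}_n=o_p(s_n)$. If $\psi_{0,S}\ge2s_n$, then $n\psi_{0,S}\to\infty$, and (5) gives $\mathbb P_n'\phi_S=\mathcal O_p(\sqrt{\psi_{0,S}/n})=o_p(\psi_{0,S})$. Hence $\hat\psi_{n,S}/\psi_{0,S}\to1$ in probability, and the test rejects with probability tending to one. ∎
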